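# With bounded covariates and a fixed normal prior, the Polya-Gamma Gibbs sampler has worst-case mixing time of order $n\log\log n/\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2013) proved that the Polya-Gamma Gibbs sampler for logistic regression with a normal prior is uniformly ergodic. Their minorization constant is exponentially small in the sample size $n$. We find how many iterations are actually needed. Suppose that every linear predictor has prior variance at most $\sigma^2$ and prior mean at most $\sigma\sqrt n$ in absolute value. For fixed $\sigma$, the largest total variation mixing time, over all dimensions, designs, responses and starting points, is asymptotic to $\sigma^2n\log\log n/(2\log n)$. Asymptotically twice as many iterations are sufficient, and in the worst case necessary, for the transition density to dominate a fixed fraction of the posterior density everywhere. A corresponding formula holds whenever $\sigma^2\le\log n$ and $n\sigma^2\to\infty$.

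**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15.

**Keywords and phrases:** Data augmentation, minorization condition, mixing time, optimal transport, Polya-Gamma distribution, uniform ergodicity.

**Contents**

1. Introduction
2. Relative entropy along the Polya-Gamma chain
3. Minorization and mixing
4. Sharpness

## 1. Introduction

Let $y_1,\dots,y_n$ be binary responses with covariates $x_1,\dots,x_n\in\mathbb R^p$, which form the rows of a matrix $X$. In the logistic regression model the responses are independent given $\beta\in\mathbb R^p$, with success probabilities $e^{x_i^T\beta}/(1+e^{x_i^T\beta})$. Give $\beta$ a $\mathrm N_p(b,B)$ prior, with density $\phi(\beta;b,B)$. The posterior density is then
$$
\pi(\beta)=\frac{\phi(\beta;b,B)}{c(y)}\prod_{i=1}^n\frac{e^{y_ix_i^T\beta}}{1+e^{x_i^T\beta}},
$$
where $c(y)$ is the marginal likelihood.

A standard way to sample from $\pi$ is the data augmentation algorithm of Polson, Scott and Windle (2013). Put $s=X^T(y-\frac121_n)+B^{-1}b$. For $w\in(0,\infty)^n$, put $\Omega(w)=\mathrm{diag}(w)$ and $\Sigma(w)=(X^T\Omega(w)X+B^{-1})^{-1}$.

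---

**The move from $\beta^{(j)}$ to $\beta^{(j+1)}$:**

1. Generate independent $W_i^{(j)}\sim\mathrm{PG}(1,|x_i^T\beta^{(j)}|)$, $i=1,\dots,n$.
2. Generate $\beta^{(j+1)}\sim\mathrm N_p\big(\Sigma(W^{(j)})s,\ \Sigma(W^{(j)})\big)$.

---

Let $k^m(\beta|\beta')$ be the $m$-step transition density. Choi and Hobert (2013, Proposition 3.1) showed that $k^1(\beta|\beta')\ge\delta h(\beta)$ for a normal density $h$, which makes the chain uniformly ergodic. Their $\delta$ is at most $2^{-n}e^{-n/4}$, and they remarked that another analysis might give a better minorization. Rajaratnam and Sparks (2015) discuss the deterioration of this bound with $n$. Wang and Roy (2018) proved geometric ergodicity under a flat prior, and Davis and Hobert (2021) studied numerical approximation of the spectral gap. Brown and Khare (2026) extended uniform ergodicity to a weighted norm, again with an exponentially small minorization constant.

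The closest earlier results are the following two. Lee and Zhang (2024, Theorem 3.1) bound the $\varepsilon$-mixing time by a constant multiple of $\|X\|^2\lambda_{\max}(B)\log(\varepsilon^{-1}\log M)$, provided that the initial density is at most $M\pi$. For suitably scaled random designs and a specially constructed initial distribution, they obtain $O(n\log(p\log n/\varepsilon))$. In the other direction, Johndrow et al. (2019, Theorem 3.2) exhibit imbalanced data for which the conductance is $O(n^{-1/2}\log^{5.5}n)$. This forces a mixing time of at least $\sqrt n$, up to logarithmic factors.

We determine the worst-case mixing time from an arbitrary starting point, including its leading constant. Let $\mathcal D(n,\sigma)$ be the set of all problems $(p,X,y,b,B)$ with $n$ observations such that
$$
x_i^TBx_i\le\sigma^2\quad\text{and}\quad|x_i^Tb|\le\sigma\sqrt n,\qquad i=1,\dots,n.\tag{1.1}
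$$
There is no restriction on $p$, on the rank of $X$ or on $y$, so the data may be separated or imbalanced. Bounded covariates and a fixed prior satisfy (1.1) with a fixed $\sigma$. Define
$$
\Lambda=n\sigma^2,\qquad L=\log\Lambda,\qquad m_*=\frac{\Lambda}{2L}\log\frac L\sigma .\tag{1.2}
$$
Suppose that $\Lambda\to\infty$ with $\sigma^2\le\log n$. We prove that, throughout $\mathcal D(n,\sigma)$, the chain is within $\varepsilon$ of $\pi$ in total variation after $(1+o(1))m_*$ steps from every starting point. We also prove that, for $m=(2+o(1))m_*$,
$$
k^m(\beta|\beta')\ge(1-\varepsilon)\,\pi(\beta)\qquad\text{for all }\beta,\beta'.
$$
Neither leading constant can be reduced, even when $p=1$ and the prior is standard normal. For fixed $\sigma$,
$$
m_*\sim\frac{\sigma^2\,n\log\log n}{2\log n},
$$
so $o(n)$ iterations suffice in every dimension.

Several ideas in the proof come from earlier work. Ascolani, Lavenant and Zanella (2024) used transport maps to prove entropy contraction for Gibbs samplers with log-concave targets, and Ascolani and Zanella (2025) applied this to probit regression. Those results need a log-concave joint density, which the Polya-Gamma augmentation does not provide. Gaining a contraction from each half of an iteration is familiar from the analysis of the proximal sampler by Chen et al. (2022). Our potential function for the latent variables is modeled on the logarithmic barrier used by Straszak and Vishnoi (2016) for damped iteratively reweighted least squares. See also Bonifaci (2016), and Ahn and Chewi (2021) for a related use of Bregman divergences in sampling. The main new step is to show that relative entropy plus this potential contracts along the undamped random iteration, at a rate free of $p$.

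Section 2 derives entropy inequalities for the two steps of the algorithm. Section 3 states and proves the upper bounds, and Section 4 gives the example that attains them.

## 2. Relative entropy along the Polya-Gamma chain

From now on we assume (1.1) and $\sigma^2\le\log n$, and we take $\Lambda$ sufficiently large. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Terms written $o(1)$ vanish as $\Lambda\to\infty$, uniformly in $n$, $\sigma$, the problem and the initial distribution. Treating $\sigma\ge1$ and $\sigma<1$ separately gives
$$
\Lambda\le n^2,\qquad\sigma^2\le L,\qquad\sigma^2\log n\le L^2,\qquad\log(L/\sigma)\ge\tfrac12\log L.\tag{2.1}
$$
The change of variables $\beta\mapsto B^{-1/2}\beta$ lets us take $B=I$. Then $\|x_i\|\le\sigma$, and $\|Xv\|^2\le\Lambda\|v\|^2$ for every $v$.

Put $\ell(t)=\log\cosh(t/2)$. The $\mathrm{PG}(1,|t|)$ density is $f_t(w)=e^{\ell(t)-t^2w/2}g(w)$, where
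$$
g(w)=\sum_{l\ge0}(-1)^l\frac{2l+1}{\sqrt{2\pi w^3}}\,e^{-(2l+1)^2/(8w)},\qquad w>0.
$$
It is the density of $\sum_{l\ge1}E_l/\gamma_l$, where the $E_l$ are independent standard exponentials and $\gamma_l=\{\pi^2(2l-1)^2+t^2\}/2$ (Polson, Scott and Windle, 2013). In particular, $f_t$ is stochastically decreasing in $|t|$, and $\int e^wf_t(w)\,dw\le C$. Its mean is
$$
\omega(t)=\frac{\ell'(t)}t=\frac{\tanh(t/2)}{2t}\le\frac1{\max(4,2|t|)}.
$$

**Lemma 2.1.** *Let $W\sim f_t$ and $Q=(|t|W-\frac12)^2/W$. Then $t^2\mathrm{Var}(W)\le\omega(t)$ and $\mathrm Ee^{Q/4}\le2\sqrt2$. Moreover, for $|\theta|<\pi$,*
$$
\log\mathrm E\,e^{\theta t(W-\omega(t))}\le\frac{\theta^2\omega(t)}{2(1-|\theta|/\pi)}.\tag{2.2}
$$

*Proof.* Since $\omega'(t)=-t\,\mathrm{Var}(W)$, we have $0\le\ell''(t)=\omega(t)-t^2\mathrm{Var}(W)$. For (2.2), apply $-\log(1-x)-x\le x^2/\{2(1-|x|)\}$ to $x=\theta t/\gamma_l$, note that $|t|/\gamma_l\le1/\pi$, and sum over $l$.

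Jacobi's identity $\sum_{l\ge0}(-1)^l(2l+1)q^{l(l+1)/2}=\prod_{l\ge1}(1-q^l)^3$, with $q=e^{-1/w}$, gives $g(w)\le(2\pi w^3)^{-1/2}e^{-1/(8w)}$. Together with $e^{\ell(t)}\le e^{|t|/2}$, this yields
$$
\mathrm Ee^{Q/4}\le\int_0^\infty\frac1{\sqrt{2\pi w^3}}\exp\Big\{-\frac{(|t|w-\frac12)^2}{4w}\Big\}\,dw=2\sqrt2,
$$
by the normalization of the inverse Gaussian density. □

Let $D(r,t)=\ell(r)-\ell(t)-\ell'(t)(r-t)\ge0$. We have $\ell''(t)\ge e^{-|t|}/4$, and $x-1+e^{-x}\ge x^2/(2+x)$ for $x\ge0$. Taylor's formula with integral remainder therefore gives
$$
(r-t)^2\le4e^{|t|}\,(2+|r-t|)\,D(r,t).\tag{2.3}
$$

The posterior is $\pi=e^{-U}$, where $U(\beta)=\frac12\|\beta-s\|^2+\sum_i\ell(x_i^T\beta)+\text{const}$. The algorithm alternates between the two conditionals of the joint density $\pi(\beta)\prod_if_{x_i^T\beta}(w_i)$, so the $\beta$-chain is reversible. Let $\pi_W$ be the $w$-marginal of this joint density.

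We use the following standard facts. Let $\mu$ be a positive $C^1$ density with finite second moment and finite Fisher information, and put $H(\mu)=\int\mu\log\mu$. Let $T$ be the optimal map from $\mu$ to $\pi$ for the quadratic cost. Take $\beta\sim\mu$ and $v=T(\beta)-\beta$.

* **Displacement convexity** (Villani, 2003, Chapter 5; Ambrosio, Gigli and Savaré, 2008, Chapters 9 and 10). For $\lambda\in[0,1]$, the density $\mu^\lambda$ of $\beta+\lambda v$ satisfies
$$
H(\mu^\lambda)\le(1-\lambda)H(\mu)+\lambda H(\pi),\qquad H(\pi)\ge H(\mu)+\mathrm E[v^T\nabla\log\mu(\beta)].\tag{2.4}
$$
* **Talagrand and logarithmic Sobolev inequalities** (Bakry, Gentil and Ledoux, 2014, Chapters 4, 5 and 9). Since $\nabla^2U\succeq I$,
$$
\mathrm E\|v\|^2\le2\,\mathrm{KL}(\mu\|\pi)\le\mathrm E\|\nabla\log(\mu/\pi)(\beta)\|^2.\tag{2.5}
$$
Also, if $\bar t_i$ is the posterior mean of $x_i^T\beta$, then $\mathrm{Var}_\pi(x_i^T\beta)\le\sigma^2$ and $\pi(|x_i^T\beta-\bar t_i|>u)\le2e^{-u^2/(2\sigma^2)}$.

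Now run the chain from any initial distribution. Let $\mu_j$ and $\nu_j$ be the laws of $\beta^{(j)}$ and $W^{(j)}$, and set
$$
F_j=\mathrm{KL}(\mu_j\|\pi),\qquad G_j=\mathrm{KL}(\nu_j\|\pi_W).
$$
The data processing inequality gives $F_j\ge G_j\ge F_{j+1}$. When a time $j\ge1$ is fixed, we abbreviate
$$
\beta=\beta^{(j)},\qquad t_i=x_i^T\beta,\qquad S_i=t_i\{W_i^{(j-1)}-\omega(t_i)\}.
$$
The density $\mu_j$ is a mixture of normal densities whose mixing variable has moments of all orders. Differentiating under the integral sign gives
$$
\nabla\log(\mu_j/\pi)(\beta)=-\sum_ix_i\,\mathrm E[S_i\,|\,\beta].\tag{2.6}
$$

**Lemma 2.2.** *We have $|\bar t_i|\le4\Lambda^{3/4}$. For every initial distribution and every $j\ge1$, we have $\mathrm ES_i^2\le C\Lambda^3$ and $F_j\le Cn^9$.*

*Proof.* The likelihood is at most one, and its negative logarithm is at most $\sum_i(1+|x_i^T\beta|)$. By Jensen's inequality,
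$$
\mathrm{KL}\big(\pi\,\|\,\mathrm N_p(b,I)\big)\le-\log c(y)\le n(1+\sqrt\Lambda+\sigma)\le3n\sqrt\Lambda .
$$
Talagrand's inequality for the prior places the posterior mean within $(6n\sqrt\Lambda)^{1/2}$ of $b$. Hence $|\bar t_i|\le\sqrt\Lambda+\sqrt6\,\Lambda^{3/4}$.

Next, $\Sigma(w)\preceq I$ and $\Sigma(w)s-b=\Sigma(w)X^T\{y-\frac121_n-\Omega(w)Xb\}$. Given $W^{(j-1)}=w$, the variable $t_i$ is therefore normal, with variance at most $\sigma^2$ and mean at most $2\Lambda(1+\sigma\|w\|)$ in absolute value. The latent variables have uniformly bounded fourth moments. Thus $\mathrm Et_i^4\le C\Lambda^6$, and $\mathrm ES_i^2\le C\Lambda^3$ by Cauchy–Schwarz. It follows from (2.6) that $\mu_j$ has finite Fisher information, and (2.5) gives $F_j\le Cn\Lambda^4\le Cn^9$. □

We may now apply (2.4) and (2.5) with $\mu=\mu_j$. For the corresponding map $T$ and displacement $v$, define
$$
t_i^*=x_i^TT(\beta),\qquad\Delta_i=t_i^*-t_i,\qquad z_i=t_i^*-\bar t_i,\qquad D_i=D(t_i^*,t_i),
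$$
and
$$
R_j=\mathrm E\big[U(T(\beta))-U(\beta)-v^T\nabla U(\beta)\big]=\mathrm E\Big[\tfrac12\|v\|^2+\sum_iD_i\Big].
$$
Note that $\sum_i\Delta_i^2\le\Lambda\|v\|^2$. Since $T(\beta)\sim\pi$, we have $\mathrm Ez_i^2\le\sigma^2$. The Gaussian tail bound and (2.1) also give
$$
e^{L^3/\sigma^2}\,\mathrm E\big[(1+z_i^2)I(|z_i|>L^2)\big]\le e^{-L^4/(4\sigma^2)}\le n^{-40}.\tag{2.7}
$$

**Lemma 2.3.** *For $j\ge1$ and $\lambda\in(0,1]$,*
$$
F_j+R_j\le\sum_i\mathrm E[\Delta_iS_i],\tag{2.8}
$$
$$
G_j\le(1-\lambda)F_j-\lambda R_j+\frac{\lambda^2}2\,\mathrm E\Big[\|v\|^2+\sum_i\omega(t_i)\Delta_i^2\Big].\tag{2.9}
$$
*If $j\ge2$ and the variables $\rho_i(\beta,W_i^{(j-1)})$ are integrable, then*
$$
\sum_i\mathrm E\rho_i(\beta,W_i^{(j-1)})\le\frac{G_{j-1}-F_j}\lambda+\frac1\lambda\sum_i\mathrm E\log\int e^{\lambda\rho_i(\beta,w)}f_{t_i}(w)\,dw.\tag{2.10}
$$

*Proof.* We have $F_j=H(\mu_j)+\mathrm EU(\beta)$ and $0=H(\pi)+\mathrm EU(T(\beta))$. The second inequality in (2.4) thus reads
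$$
0\ge F_j+R_j+\mathrm E[v^T\nabla\log(\mu_j/\pi)(\beta)].
$$
Substituting (2.6) gives (2.8).

For (2.9), compare the law of $(\beta+\lambda v,W^{(j)})$ with the joint target. Data processing, the chain rule and convexity of relative entropy give
$$
G_j\le H(\mu_j^\lambda)+\mathrm EU(\beta+\lambda v)+\sum_i\mathrm E\,\mathrm{KL}(f_{t_i}\|f_{t_i+\lambda\Delta_i}).
$$
From the form of $f_t$, we have $\mathrm{KL}(f_t\|f_r)=\frac12\omega(t)(r-t)^2-D(r,t)$. The terms involving $D$ cancel those in the expansion of $U(\beta+\lambda v)$ about $\beta$. The right-hand side therefore equals
$$
H(\mu_j^\lambda)+\mathrm EU(\beta)+\lambda\mathrm E[v^T\nabla U(\beta)]+\frac{\lambda^2}2\,\mathrm E\Big[\|v\|^2+\sum_i\omega(t_i)\Delta_i^2\Big].
$$
Now use the first inequality in (2.4) and the definition of $R_j$.

Finally, the law of $(\beta,W^{(j-1)})$ has relative entropy $G_{j-1}$ with respect to the joint target, because the two share the conditional law of $\beta$ given $w$. By the chain rule, $G_{j-1}-F_j$ is the expected relative entropy of the law of $W^{(j-1)}$ given $\beta$ with respect to $\prod_if_{t_i}$. The Donsker–Varadhan inequality, applied conditionally on $\beta$, gives (2.10). □

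## 3. Minorization and mixing

Define
$$
d(m)=\sup_{\beta'}\frac12\int\big|k^m(\beta|\beta')-\pi(\beta)\big|\,d\beta,\qquad\delta(m)=\inf_{\beta,\beta'}\frac{k^m(\beta|\beta')}{\pi(\beta)}.
$$
The first is nonincreasing in $m$ and the second is nondecreasing. Recall $\Lambda$ and $m_*$ from (1.2). The main result is the following.

**Proposition 3.1.** *For all $\varepsilon,\eta\in(0,1)$ there is a number $\Lambda_0(\varepsilon,\eta)$ with the following property. If $\sigma^2\le\log n$ and $n\sigma^2\ge\Lambda_0$, then every problem in $\mathcal D(n,\sigma)$ satisfies*
$$
d(m)\le\varepsilon\quad\text{for }m\ge(1+\eta)m_*,\qquad\qquad\delta(m)\ge1-\varepsilon\quad\text{for }m\ge2(1+\eta)m_*.
$$

**Remark 3.1.** Under these hypotheses, iterating the minorization gives $d(m)\le\varepsilon^{\lfloor m/m_1\rfloor}$ for all $m$, where $m_1=\lceil2(1+\eta)m_*\rceil$. The bound is optimal over the class $\mathcal D(n,\sigma)$ by Proposition 4.1, but particular data sets can mix much faster. For instance, the warm-start bound of Lee and Zhang (2024) can be smaller when $\|X\|^2\lambda_{\max}(B)$ is far below $n\sigma^2$. We make no claim for $\sigma^2>\log n$.

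The proof has two stages. The first reduces $F_j$ to roughly $(L/\sigma)^2$ in $o(m_*)$ iterations. The second contracts $F_j$ at the rate $(4+o(1))L/\Lambda$. Using that rate all the way down from the bound of Lemma 2.2 would take order $n$ iterations for fixed $\sigma$, so the first stage must be faster. To achieve this we subtract a telescoping term from the right-hand side of (2.8). It is built from
$$
\varphi_a(w)=\frac1{4w}-\frac a2+\frac a2\log(2aw),\qquad a\ge0,
$$
with $\varphi_0(w)=1/(4w)$. This function is nonnegative because $\log x\ge1-1/x$. Below, $\operatorname{sgn}0=1$.

**Lemma 3.1.** *Let $W\sim f_t$ and $a\ge0$.*

*(a) For $\kappa\ge e$, we have $\mathrm E\varphi_a(W)\le C\{(|t|-a)^2/\kappa+\kappa\log^2\kappa\}$.*

*(b) Let $r\in\mathbb R$ and $Z=(r-t)tW-\varphi_a(W)$. If $0<\lambda\le c/(1+a+|r|)$, then*
$$
\log\mathrm Ee^{\lambda(Z-\mathrm EZ)}\le C\lambda^2\,\Xi(t,r,a),\qquad\text{where}\quad\Xi(t,r,a)=1+\frac{a^2}{1+t^2}+(r-a\operatorname{sgn}t)^2.
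$$

*Proof.* (a) Since $1/(4W)=Q+|t|-t^2W$, Lemma 2.1 gives $\mathrm E[1/(4W)]\le C+|t|/2$. Put $\tau=\max(2,|t|)$ and $x=|\tau-a|$. By Jensen's inequality and $2\omega(t)\le1/\tau$,
$$
\mathrm E\varphi_a(W)\le C+\tfrac12\{\tau-a+a\log(a/\tau)\}.
$$
The expression in braces is at most $x$ if $a\le\tau$, and at most $x\log(1+x/\tau)$ otherwise. It remains to note that $x\le\big||t|-a\big|+2$ and
$$
x\log(e+x)\le x^2/\kappa+4\kappa\log^2\kappa .
$$
The last inequality follows from $\log(e+x)\le4\log\kappa$ when $x\le\kappa^3$, and from $\log(e+x)\le x^{2/3}\le x/\kappa$ when $x>\kappa^3$.

(b) Write $Z=Z_1+Z_2$, where
$$
Z_1=(r-a\operatorname{sgn}t)\,tW,\qquad Z_2=(a|t|-t^2)W-\varphi_a(W).
$$
By Cauchy–Schwarz it suffices to treat each part with $2\lambda$ in place of $\lambda$. Inequality (2.2) handles $Z_1$.

Suppose that $|t|\ge1$, and put $\xi=2|t|W$. Up to an additive constant,
$$
Z_2=\tfrac a2(\xi-1-\log\xi)-Q,\qquad\text{and}\qquad0\le\xi-1-\log\xi\le\frac{(\xi-1)^2}\xi=\frac{2Q}{|t|}.
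$$
If $|t|<1$, use instead $|\log W|\le W+1/W$ and $1/(4W)\le Q+1$. In both cases there is a nonrandom $z$ such that
$$
|Z_2-z|\le C\Theta\,(1+W+Q),\qquad\Theta=1+a/\sqrt{1+t^2}.
$$
Lemma 2.1 and Cauchy–Schwarz give $\mathrm Ee^{(1+W+Q)/8}\le C$. Since $e^x\le1+x+x^2e^{|x|}$, we obtain $\mathrm Ee^{2\lambda(Z_2-\mathrm EZ_2)}\le1+C\lambda^2\Theta^2$ whenever $\lambda\Theta\le c$. □

The point of (b) is the denominator $1+t^2$. Without $\varphi_a$, inequality (2.2) would give a denominator of order $1+|t|$.

**Lemma 3.2.** *There is an absolute constant $c_0>0$ such that, for $L\le\kappa\le c_0L^2$, every initial distribution and all $j\ge j_0\ge1$,*
$$
F_j\le Ce^{-c\kappa(j-j_0)/\Lambda}F_{j_0}+C\sigma^{-2}\kappa^2\log^2\kappa .
$$

*Proof.* Put $\lambda=\kappa/\Lambda$, $M=\sigma^{-2}\kappa^2\log^2\kappa\ge1$ and $a_i=|\bar t_i|$. Define
$$
\Phi_j=\sum_i\mathrm E\varphi_{a_i}(W_i^{(j)}),\qquad V_j=F_j+\lambda\Phi_j.
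$$
By (2.5),
$$
\sum_i\mathrm E(t_i-\bar t_i)^2\le2\sum_i\mathrm E(\Delta_i^2+z_i^2)\le\Lambda(4F_j+2).
$$
Lemma 3.1(a) therefore gives
$$
F_j\le V_j\le C(F_j+M),\qquad j\ge1.\tag{3.1}
$$

Fix $j\ge2$. Let $r_i=t_i^*$ if $|z_i|\le L^2$, and $r_i=\bar t_i$ otherwise. By Lemma 2.2, both $a_i$ and $|r_i|$ are at most $5\Lambda^{3/4}$, so $\lambda$ satisfies the condition of Lemma 3.1(b). By (2.7), Lemma 2.2 and Cauchy–Schwarz, replacing each $\Delta_i$ by $r_i-t_i$ changes the right-hand side of (2.8) by at most 1. Take
$$
\rho_i(\beta,w)=(r_i-t_i)t_i\{w-\omega(t_i)\}-\Big\{\varphi_{a_i}(w)-\int\varphi_{a_i}f_{t_i}\Big\}.
$$
Given $\beta$, the variable $W_i^{(j)}$ has density $f_{t_i}$. Hence
$$
\sum_i\mathrm E[(r_i-t_i)S_i]=\Phi_{j-1}-\Phi_j+\sum_i\mathrm E\rho_i(\beta,W_i^{(j-1)}).
$$
Write $\Xi_i=\Xi(t_i,r_i,a_i)$. Combining (2.8), (2.10), Lemma 3.1(b) and $G_{j-1}\le F_{j-1}$, we get
$$
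F_j+R_j\le\frac{V_{j-1}-V_j}\lambda+C\lambda\sum_i\mathrm E\,\Xi_i+1.\tag{3.2}
$$

We next bound $\sum_i\mathrm E\,\Xi_i$. Always $\Xi_i\le C\Lambda^{3/2}$, so by (2.7) the events $\{|z_i|>L^2\}$ contribute at most 1 in total. Suppose then that $|z_i|\le L^2$, so that $r_i=t_i^*$.

Since $\big|a_i-|t_i^*|\big|\le|z_i|$,
$$
(t_i^*-a_i\operatorname{sgn}t_i)^2\le2z_i^2+8(t_i^*)^2\,I(t_i^*\operatorname{sgn}t_i<0).
$$
When the indicator equals one, zero lies between $t_i$ and $t_i^*$. Convexity of $\ell$ then gives $D_i\ge D(t_i^*,0)$, and (2.3) gives $(t_i^*)^2\le C\Lambda^{3/4}D_i$.

Since $a_i\le|t_i|+|z_i|+|\Delta_i|$,
$$
\frac{a_i^2}{1+t_i^2}\le3+3z_i^2+\frac{3\Delta_i^2}{1+t_i^2}.
$$
If $|t_i|\ge L/8$, the last term is at most $C\Delta_i^2/L^2$. If $|t_i|<L/8$, then $|\Delta_i|\le C\Lambda^{3/4}$, and (2.3) bounds the last term by $C\Lambda^{7/8}D_i$.

Adding these estimates and using $\Lambda^{7/8}\le\Lambda/L^2$, we find
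$$
\lambda\sum_i\mathrm E\,\Xi_i\le C\lambda\Big(n+\Lambda+\frac\Lambda{L^2}R_j\Big)\le CM+\frac{C\kappa}{L^2}R_j,
$$
where the second step uses $\sigma^2\le L\le\kappa$. If $c_0$ is small enough, the term in $R_j$ is absorbed by the left-hand side of (3.2). This leaves $V_j+\lambda F_j\le V_{j-1}+C\lambda M$. By (3.1),
$$
(1+c\lambda)V_j\le V_{j-1}+C\lambda M.
$$
Iterate this inequality from time $j_0$, and apply (3.1) at both ends. □

The second stage supplies the leading constant.

**Lemma 3.3.** *Put $L'=L-4\log L$, and define $\lambda$ by $1/\lambda=\Lambda/(2L')+L^2$, so that $\lambda=(2+o(1))L/\Lambda$. If the initial density is at most $e^{L^3/\sigma^2}\pi$, then*
$$
F_j\le e^{-2\lambda(j-1)}F_0+Cn^{-14}\qquad\text{for all }j\ge1.
$$

*Proof.* Because $\pi$ is invariant, $\mu_j\le e^{L^3/\sigma^2}\pi$ for every $j$. Put $\tilde\Delta_i=\Delta_iI(|\Delta_i|\le2L^2)$. Since $|\Delta_i|\le2\max(|z_i|,|t_i-\bar t_i|)$, inequality (2.7) gives $\mathrm E(\Delta_i-\tilde\Delta_i)^2\le8n^{-40}$. By Lemma 2.2, replacing $\Delta_i$ by $\tilde\Delta_i$ changes the right-hand sides of (2.8) and (2.9) by at most $Cn^{-16}$.

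If $|t_i|\ge L'$, then $\omega(t_i)\tilde\Delta_i^2\le\Delta_i^2/(2L')$. Otherwise, (2.3) and $\omega\le1/4$ give
$$
\omega(t_i)\tilde\Delta_i^2\le\Lambda L^{-4}(2+2L^2)D_i\le(\Lambda/L')D_i.
$$
Therefore
$$
\sum_i\mathrm E[\omega(t_i)\tilde\Delta_i^2]\le(\Lambda/L')R_j.\tag{3.3}
$$
We also have $\mathrm E\|v\|^2\le2R_j$ and $\lambda\{1+\Lambda/(2L')\}\le1$. Thus (2.9) yields
$$
G_j\le(1-\lambda)F_j+Cn^{-16},\qquad j\ge1.
$$

For the other half of the iteration, apply (2.10) with $\rho_i(\beta,w)=\tilde\Delta_it_i\{w-\omega(t_i)\}$. Here $\lambda|\tilde\Delta_i|/\pi\le\lambda L^2<1$. By (2.2) and (3.3), the last term of (2.10) is at most
$$
\frac{\lambda\,(\Lambda/L')R_j}{2(1-\lambda L^2)}=R_j.
$$
With (2.8), this gives
$$
(1+\lambda)F_j\le G_{j-1}+Cn^{-16},\qquad j\ge2.
$$
Combine the two inequalities, use $(1-\lambda)/(1+\lambda)\le e^{-2\lambda}$, and iterate. The errors sum to at most $Cn^{-16}/\lambda\le Cn^{-14}$. □

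*Proof of Proposition 3.1.* Start the chain at any point. By Lemma 2.2, $F_1\le Cn^9$. Lemma 3.2 with $\kappa=c_0L^2$ brings the relative entropy below $C\sigma^{-2}L^5$ in $O(\Lambda L^{-2}\log n)$ iterations. Apply the lemma again with $\kappa=L\log L$. After $O(\Lambda/L)$ further iterations we reach a time $j_1$ at which
$$
F_{j_1}\le C\sigma^{-2}L^2\log^4L.
$$
Since $\log n\le L+2\log(L/\sigma)$, it follows from (2.1) that $j_1=o(m_*)$.

Put $\psi=\mu_{j_1}/\pi$ and $A=2(F_{j_1}+1)/\varepsilon$. Under $\mu_{j_1}$, the mean of $(\log\psi)_+$ is at most $F_{j_1}+1$. Hence $\mu_{j_1}(\log\psi>A)\le\varepsilon/2$. Let $\tilde\mu$ be $\mu_{j_1}$ conditioned on $\{\log\psi\le A\}$. It is within $\varepsilon/2$ of $\mu_{j_1}$ in total variation, and $\tilde\mu\le e^{A+1}\pi$. For large $\Lambda$,
$$
\mathrm{KL}(\tilde\mu\|\pi)\le A+1\le C\varepsilon^{-1}\sigma^{-2}L^2\log^4L\le L^3/\sigma^2.
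$$
Lemma 3.3 thus applies to the chain started from $\tilde\mu$. Its relative entropy is at most $\varepsilon^2/2$ after
$$
j_2=1+\Big\lceil\frac1{2\lambda}\log\frac{4(A+1)}{\varepsilon^2}\Big\rceil\le(1+o(1))\,\frac\Lambda{4L}\cdot2\log\frac L\sigma=(1+o(1))m_*
$$
iterations. Here $\varepsilon$ is fixed, and the term $\log\log L$ is negligible by (2.1). Pinsker's inequality and the triangle inequality give $d(j_1+j_2)\le\varepsilon$, which proves the first assertion.

The second follows by a standard argument for reversible chains (see Levin and Peres, 2017). Put $q_\beta(u)=k^m(u|\beta)/\pi(u)$. If $d(m)\le1/2$, then detailed balance and Jensen's inequality give
$$
\frac{k^{2m}(\beta|\beta')}{\pi(\beta)}=\int q_\beta q_{\beta'}\,\pi\ge\Big(\int\min(q_\beta,q_{\beta'})\,\pi\Big)^2\ge\{1-2d(m)\}^2 .
$$
Now apply the first assertion with $\varepsilon/4$ and $\eta/2$. □

## 4. Sharpness

A single one-dimensional example attains both bounds.

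**Proposition 4.1.** *For all $\varepsilon,\eta\in(0,1)$ there is a number $\Lambda_0(\varepsilon,\eta)$ with the following property. If $\sigma^2\le\log n$ and $n\sigma^2\ge\Lambda_0$, then some problem in $\mathcal D(n,\sigma)$ with $p=1$, $b=0$ and $B=1$ satisfies*
$$
d(m)\ge1-\varepsilon\quad\text{for }m\le(1-\eta)m_*,\qquad\qquad\delta(m)\le\varepsilon\quad\text{for }m\le2(1-\eta)m_*.
$$

**Remark 4.1.** The example does not depend on $\varepsilon$ or $\eta$. By Proposition 3.1, it therefore has total variation cutoff at $m_*$ and separation cutoff at $2m_*$. Any minorization $k^m(\beta|\beta')\ge\delta h(\beta)$ implies $d(m)\le1-\delta$. So no choice of the density $h$ gives a fixed $\delta>0$ over $\mathcal D(n,\sigma)$ before time $(1-\eta)m_*$.

*Proof.* Put
$$
\zeta=L/\log L,\qquad\alpha=L+3\zeta,\qquad n_1=\lceil2\alpha L^2/\sigma^2\rceil,
$$
so that $n_1/n=O(L^3/\Lambda)$. Let every $y_i$ equal 1, and let $x_i=\sigma\xi_i$, where $\xi_i=L^{-2}$ for $n_1$ of the observations and $\xi_i=1$ for the others. The small covariates serve to push the posterior just past the region where the likelihood has appreciable curvature.

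We work with $\theta=\sigma\beta$. Up to a constant, its negative log posterior density is
$$
u(\theta)=\frac{\theta^2}{2\sigma^2}+(n-n_1)\log(1+e^{-\theta})+n_1\log(1+e^{-\theta/L^2}).
$$
For $|\theta-\alpha|\le2\zeta$ we have $\Lambda e^{-\theta}\le e^{-\zeta}$, and differentiation gives
$$
\sigma^2u'(\theta)=\theta-\alpha+O(1),\qquad\sigma^2u''(\theta)=1+o(1).
$$
The mode is therefore $\hat\theta=\alpha+O(1)$. Write $Y=\theta-\hat\theta$. Uniformly for $|Y|\le\zeta$, we have $\theta=(1+o(1))L$ and $u'(\theta)=(1+o(1))Y/\sigma^2$. Moreover, $u''\ge\sigma^{-2}$ everywhere, so integration by parts gives
$$
\mathrm E_\pi Y^2\le\sigma^2\,\mathrm E_\pi[Yu'(\theta)]=\sigma^2.\tag{4.1}
$$

*One iteration.* Suppose that the current state has $|Y|\le\zeta$. Given the latent variables, the next state $\theta'$ is $\mathrm N(q/P,1/P)$, where
$$
q=\tfrac12\sum_i\xi_i\le n/2,\qquad P=\sigma^{-2}+\sum_i\xi_i^2W_i.
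$$
Put $\bar P=\mathrm EP$. Then $u'(\theta)=\theta\bar P-q$. The formula for $\omega$ and Lemma 2.1 give
$$
\bar P=(1+o(1))\frac n{2L},\qquad\mathrm{Var}(P)\le\frac{Cn}{L^3}.
$$
The summands of $P$ are independent and nonnegative, with bounded second moments. The lower-tail Chernoff bound thus gives $\Pr(P\le\bar P/2)\le e^{-cn/L^2}$, which is smaller than every power of $1/n$. Also $1/P\le\sigma^2$. Split expectations according to whether $P>\bar P/2$, and use
$$
\frac1P-\frac1{\bar P}=-\frac{P-\bar P}{P\bar P}=-\frac{P-\bar P}{\bar P^2}+\frac{(P-\bar P)^2}{P\bar P^2}.
$$
This gives $\mathrm E(1/P)=1/\bar P+O(n^{-2})$ and $\mathrm{Var}(1/P)\le CL/n^3$. Hence
$$
\mathrm E\theta'=\theta-u'(\theta)/\bar P+O(1/n),\qquad\mathrm{Var}(\theta')\le CL/n.
$$
Put $\gamma=2L/\Lambda$, and let $Y_j$ be the value of $Y$ at time $j$. We have shown that, whenever $|Y_j|\le\zeta$,
$$
\mathrm E[Y_{j+1}|Y_j]=\{1-\gamma(Y_j)\}Y_j+O(\gamma\sigma),\qquad\mathrm{Var}(Y_{j+1}|Y_j)\le C\gamma\sigma^2,\tag{4.2}
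$$
where $\gamma/2\le\gamma(Y_j)\le\gamma_+$ for a nonrandom $\gamma_+=(1+o(1))\gamma$.

*Total variation.* Let $m=\lceil(1-\eta)m_*\rceil$ and $r_j=(1-\gamma_+)^j\zeta/\log L$. Start from $Y_0=r_0$, and let $\tau$ be the first time at which $|Y_j|>\zeta$. By convexity, for $x\ge0$,
$$
\{(1-\gamma/2)x+C\gamma\sigma\}^2\le(1-\gamma/2)x^2+2C^2\gamma\sigma^2.\tag{4.3}
$$
Together with (4.2), this gives
$$
\mathrm EY_{m\wedge\tau}^2\le r_0^2+Cm\gamma\sigma^2\le r_0^2+CL\log L=o(\zeta^2).
$$
Thus $\Pr(\tau\le m)=o(1)$.

Put $N_j=(r_j-Y_j)_+$. On $\{\tau>j\}$, (4.2) implies
$$
r_{j+1}-\mathrm E[Y_{j+1}|Y_j]\le(1-\gamma/2)N_j+C\gamma\sigma .
$$
For a centered random variable $Z$ and real $x$, we have $\mathrm E(x+Z)_+^2\le x_+^2+\mathrm EZ^2$. Hence, by (4.3),
$$
\mathrm E[N_{j+1}^2I(\tau>j+1)]\le(1-\gamma/2)\,\mathrm E[N_j^2I(\tau>j)]+C\gamma\sigma^2.
$$
Since $N_0=0$, it follows that $\mathrm E[N_m^2I(\tau>m)]\le C\sigma^2$.

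Now $\gamma m_*=\log(L/\sigma)$, so (2.1) gives $r_m/\sigma=(L/\sigma)^{\eta+o(1)}\to\infty$. Let $J=[\hat\theta-r_m/2,\ \hat\theta+r_m/2]$. With probability $1-o(1)$, the chain started at $\hat\theta+r_0$ lies to the right of $J$ at time $m$. The same argument applied to $-Y$ shows that, with probability $1-o(1)$, the chain started at $\hat\theta-r_0$ is positive and to the left of $J$ at time $m$. By (4.1), $\pi(J)=1-o(1)$. Therefore $d(m)=1-o(1)$.

*Minorization.* The law of $P$ depends only on $|\theta|$ and is stochastically decreasing in it. Given $P$, the density of $|\theta'|$ at $x>0$ is proportional to $\cosh(qx)e^{-Px^2/2}$, so $|\theta'|$ is stochastically decreasing in $P$. The Markov operator $K$ therefore maps nondecreasing functions of $|\theta|$ to nondecreasing functions of $|\theta|$.

Let $\psi^+$ and $\psi^-$ be the probability densities with respect to $\pi$ that are proportional to $I(|\theta|\ge\hat\theta+r_0)$ and $I(|\theta|\le\hat\theta-r_0)$. By reversibility, the chains started from them have densities $\psi_m^\pm=K^m\psi^\pm$ at time $m$. These are nondecreasing and nonincreasing in $|\theta|$, respectively. Stochastic monotonicity and the total variation argument show that each of the two chains gives probability $o(1)$ to $\{|\theta|\in J\}$ at time $m$.

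Let $\tilde\theta$ be the posterior median of $|\theta|$. It splits $\{|\theta|\in J\}$ into two sets, each of posterior probability $\frac12-o(1)$. On the upper set $\psi_m^+\ge\psi_m^+(\tilde\theta)$, and on the lower set $\psi_m^-\ge\psi_m^-(\tilde\theta)$. Hence $\psi_m^\pm(\tilde\theta)=o(1)$. Splitting the last integral below at $|\theta|=\tilde\theta$, we obtain
$$
\delta(2m)\le\int\psi^-\,(K^{2m}\psi^+)\,\pi=\int\psi_m^-\,\psi_m^+\,\pi\le\psi_m^+(\tilde\theta)+\psi_m^-(\tilde\theta)=o(1).
$$
The monotonicity of $d$ and $\delta$ extends both conclusions to all earlier times. □
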